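\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\CH}{\hat{\mathcal{C}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Short Can a Valid Shift-Share\\ Confidence Interval Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests for shift-share designs are valid with few or concentrated shocks if the shocks have a known distribution, are iid, or are symmetric. We ask how much precision each assumption can deliver. For every exposure matrix, we determine the minimax length of a valid confidence set, up to constants that do not depend on the design. With a known distribution, it is the norm of the errors divided by the sum of all singular values of the exposure matrix except the largest. At the 5\% level, assuming only that shocks are iid costs at most a constant factor once there are twenty sectors. Assuming only symmetry removes the contribution of five sectors, and the loss can be arbitrarily large. One closed-form construction attains all three bounds. Its sign-change version remains asymptotically valid for skewed shocks, without shock-level standard errors.
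\end{abstract}

\section{Introduction}

A shift-share instrument aggregates sector-level shocks using each region's exposure to the sectors. Treating the shocks as random makes it possible to conduct inference without restricting the dependence among regional errors. \cite{AKM} (henceforth, AKM) and \cite{BHJ} (henceforth, BHJ) do so with standard errors that are justified when there are many small sectors. Some applications have only about twenty sectors, and the resulting tests can then be badly distorted \citep{Ferman}. Randomization inference (RI), as proposed by \cite{BH} (henceforth, BH), controls size for any number of sectors.

\cite{AFO} (henceforth, AFO) show that studentized RI tests can be both valid in finite samples and asymptotically robust to a misspecified shock distribution. For the finite-sample guarantee, they let the researcher choose among three assumptions: the distribution of the shocks is known up to scale, the shocks are iid, or they are symmetric around a known point. Their asymptotic theory assumes that no sector matters, and the simulation schemes it covers all have the same limiting power. It therefore gives no guidance in the designs that motivate RI. When shocks are few or concentrated, how short can a valid confidence set be, and does it matter which assumption is made?

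In this paper, we answer these questions for every exposure matrix $S$. Coverage is required for every error vector $\epsilon$, and lengths are compared at a common shock distribution, such as the normal. We define an index $\rho_k(S)$, which takes one singular value decomposition and one sort to compute, and show that the minimax length is of order
\[
\|\epsilon\|/\rho_k(S).
\]
The constants do not depend on $S$ or on its dimensions. If the shock distribution is known, then $k=0$, and $\rho_0(S)$ is comparable to the sum of all singular values but the first. At level $\alpha$, the same answer holds for iid shocks of unknown distribution once there are $1/\alpha$ sectors, however concentrated they are. Under symmetry, $k=\lceil\log_2(1/\alpha)\rceil$, and $\rho_k(S)/\rho_0(S)$ can be arbitrarily small. The lower bounds apply to all valid procedures, whether or not they use randomization. The upper bounds are attained by one RI interval with explicit endpoints. The same index also determines how strong a first stage must be for an instrumental variables confidence set to be bounded.

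The closest work on precision is \cite{GX}, who project the instrument off the leading singular directions of $S$ and obtain faster rates and asymptotically valid inference. The idea of discounting those directions appears there, and efficient weighting of formula instruments is studied by \cite{BHopt}. We are not aware of an earlier finite-sample lower bound for shift-share inference, or of a method that is optimal for every design. Both the unweighted and the projected instrument can miss our bound by an unbounded factor. It is familiar that a nonrandomized two-sided 5\% sign-change test needs six independent components \citep[see][for such tests]{CRS}, and our result under symmetry is a quantitative form of this fact. \cite{Dobriban} studies the power of invariance-based tests, and \cite{Halk} studies exact inference with concentrated identifying variation. Both place the invariance assumption on the errors. Our statistic is a weighted version of the correlation statistic of \cite{Pitman}, and order-statistic endpoints for RI intervals go back at least to \cite{Hartigan}. The lower bounds use the link between length and power in \cite{Pratt} and the unboundedness argument of \cite{Dufour}.

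\section{Main results}

\subsection{Setting}

There are $N$ units and $J$ sectors. Outcomes, treatments and instruments satisfy
\begin{equation}
Y=\beta X+\epsilon,\qquad Z=Sg,
\end{equation}
where $S\neq0$ is the $N\times J$ exposure matrix and $g\in\R^J$ is the observed vector of shocks. We condition on $S$ and $\epsilon$ and treat them as fixed. The entries of $S$ may have either sign, so unit-level controls are covered by residualizing $Y$, $X$ and the columns of $S$. Unless stated otherwise, we consider the reduced form $X=Z$.

We compare three models for the shocks. Each comes with a way of drawing simulated shocks $g^*$.
\begin{itemize}
\item[(kn)] The shocks are iid from a known distribution $F$, and $g^*$ is an independent copy of $g$.
\item[(iid)] The shocks are iid from an arbitrary distribution, and $g^*$ is a uniformly random permutation of $g$.
\item[(sym)] The shocks are independent, with arbitrary distributions symmetric around zero. Here $g^*=\kappa\odot g$, where $\kappa$ is uniform on $\{-1,1\}^J$ and $\odot$ is the entrywise product.
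\end{itemize}
A measurable, possibly randomized confidence set $\CS$ is \emph{valid} in a model if $\Prb[\beta\in\CS]\geq1-\alpha$ for every $\beta\in\R$, every $\epsilon\in\R^N$ and every shock distribution in the model. We write $|\CS|$ for its Lebesgue measure. To isolate the cost of each assumption, we evaluate length at a distribution that belongs to all three models.

\begin{assumption}[Benchmark shocks]\label{A1}
In statements about length, the shocks are iid from $F$, which has a symmetric log-concave density and unit variance.
\end{assumption}

This covers the normal, logistic, Laplace and uniform distributions.

\begin{assumption}[Level]\label{A2}
$0<\alpha<1/4$. In model (iid), $J\geq1/\alpha$. In model (sym), $\alpha$ is not a power of $1/2$.
\end{assumption}

To each model we attach two numbers:
\[
(k,\bar\alpha)=(0,\alpha)\ \text{ in (kn) and (iid)},\qquad
k=\lceil\log_2(1/\alpha)\rceil,\ \ \bar\alpha=2^{k-1}\alpha<1\ \text{ in (sym)}.
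\]

We now define the index. For a nonzero matrix $M$ with $J$ columns and $\Gamma=M'M$, let
\begin{equation}
\omega_j(M)=\Gamma_{jj}-\frac{(\Gamma^2)_{jj}}{\tr\Gamma},\qquad
\tau_k(M)^2=\min_{|K|\leq k}\ \sum_{j\notin K}\omega_j(M).
\end{equation}
The number $\omega_j(M)$ is the average residual sum of squares from regressing column $j$ on one randomly chosen column, drawn with probability proportional to its squared norm. To get $\tau_k^2$, we drop the $k$ largest of these numbers and add up the rest. Let $S=U\diag(d_l)V'$ be the compact singular value decomposition, with $d_1\geq d_2\geq\dots>0$. The index is
\begin{equation}\label{rho}
\rho_k(S)=\tau_k(S)+\sum_{l>k+1}d_l .
\end{equation}
Lemma \ref{L1} in the Appendix shows that $\rho_0(S)$ lies between $\sum_{l\geq2}d_l$ and $(1+\sqrt2)\sum_{l\geq2}d_l$. It also shows that $\rho_k(S)>0$ if and only if $S$ has rank at least two and more than $k$ nonzero columns.

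\subsection{Optimal randomization intervals}

\subsubsection{Finite-sample results}

Suppose $\rho_k(S)>0$. We use the weighting matrix and the statistic
\begin{equation}\label{stat}
W=U\diag\left(\frac{1}{\min\{d_l,\rho_k(S)\}}\right)U',\qquad
T(g,e)=\frac{|e'WSg|}{\sqrt{g'S'WSg}},
\end{equation}
with $0/0=0$. As in BH and AFO, the statistic is applied to the null-imposed residuals $e_b=Y-bX$. Writing $\Prb^*$ for probability over the simulation given the data, set
\[
p(b)=\Prb^*[T(g^*,e_b)\geq T(g,e_b)],\qquad \CH=\{b:p(b)>\alpha\}.
\]
The statistic does not change if the shocks are rescaled, so in model (kn) the distribution $F$ is needed only up to scale.

The set $\CH$ can be found without a grid search. Let $\bar Z=Z/\sqrt{Z'WZ}$, and define $\bar Z^*$ in the same way from $Sg^*$. If $\bar Z^*\neq\pm\bar Z$, let $I^*$ be the closed interval whose endpoints are the two instrumental variables estimates
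\begin{equation}\label{ends}
b_\pm=\frac{(\bar Z\pm\bar Z^*)'WY}{(\bar Z\pm\bar Z^*)'WZ}.
\end{equation}
Otherwise, let $I^*=\R$.

\begin{proposition}\label{P1}
In each model, $\CH$ is valid. If $Z\neq0$, then $p(b)=\Prb^*[b\in I^*]$, and $\CH$ is an interval that contains $Z'WY/Z'WZ$.
\end{proposition}

The proof is in Appendix \ref{App1}. With $L\geq1/\alpha$ simulations, the usual Monte Carlo p-value preserves validity and leads to the following procedure. Our results on length concern the exact p-value.

\paragraph{Algorithm 1}
\begin{enumerate}
\item Compute $\rho_k(S)$ and $W$.
\item For each of $L$ independent draws of $g^*$, compute $I^*$ from \eqref{ends}.
\item With $m=\lfloor\alpha(L+1)\rfloor$, report the interval from the $m$-th smallest left endpoint to the $m$-th largest right endpoint.
\end{enumerate}

The next proposition is our main result.

\begin{proposition}\label{P2}
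Fix one of the three models, and suppose Assumptions \ref{A1} and \ref{A2} hold. For every $\gamma\in(0,1)$, there are positive constants $c$ and $C$, depending only on $(\alpha,\gamma)$, such that the following holds for all $N$, $J$ and $S$.
\begin{enumerate}
\item[(i)] If $\rho_k(S)>0$, then for all $\beta$ and $\epsilon$,
\[
\Prb\left[\sup_{b\in\CH}|b-\beta|\leq\frac{C\|\epsilon\|}{\rho_k(S)}\right]\geq1-\gamma .
\]
\item[(ii)] If $\CS$ is any valid set and $r,\ell>0$ satisfy $\ell\rho_k(S)\leq cr$, then
\[
\sup_{\beta\in\R,\ \|\epsilon\|\leq r}\Prb\big[|\CS|>\ell\big]\geq1-\bar\alpha-\gamma .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{App2}. The set in (ii) may be tailored to $r$ and $F$. Our interval never uses $r$, and it uses $F$ only in model (kn). Taking the two parts together gives the minimax length.

\begin{corollary}\label{C1}
Under the same assumptions, fix $0<\gamma<1-\bar\alpha$. Let $\ell^*$ be the infimum of the $\ell$ for which some valid set has $\Prb[|\CS|>\ell]\leq\gamma$ for all $\beta$ and all $\|\epsilon\|\leq r$. Up to constants that depend only on $(\alpha,\gamma)$,
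\[
\ell^*\asymp\frac{r}{\sum_{l\geq2}d_l}\ \text{ in (kn) and (iid)},\qquad
\ell^*\asymp\frac{r}{\rho_{\lceil\log_2(1/\alpha)\rceil}(S)}\ \text{ in (sym)}.
\]
In particular, $\ell^*$ is finite exactly when $S$ has rank at least two and more than $k$ nonzero columns.
\end{corollary}

To see where the index comes from, note that at a false value $b$ the residual is $\epsilon+(\beta-b)Z$. Since $\epsilon$ is unrestricted, a large residual is not evidence against $b$. The evidence is that the residual points in the direction of $Z$, and this is informative only if other draws of the shocks would have pointed elsewhere. A rank-one matrix never changes that direction, which is why $d_1$ is lost. Under symmetry, any $k$ sectors all receive the same sign with probability $2^{1-k}>\alpha$. A valid test cannot disregard those draws, and in them only the signs of the remaining sectors can turn the instrument.

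\begin{remark}[The cost of symmetry]\normalfont
Suppose each unit is exposed to a single sector, and the sectors contain $n_1\geq n_2\geq\cdots$ units. At the 5\% level with $J\geq20$, the index is of order $\sum_{j\geq2}\sqrt{n_j}$ for iid shocks and $\sum_{j\geq6}\sqrt{n_j}$ for symmetric shocks. With five large sectors and fifteen small ones, the ratio is unbounded. When exposures overlap, the loss cannot be computed by deleting five columns of $S$ (Appendix \ref{AppEx}).
\end{remark}

\begin{remark}[The thresholds]\normalfont
Part (i) fails for permutations whenever $2\leq J<1/\alpha$. Take two units, with $Z_1=J^{-1}\sum_jg_j$ and $Z_2=g_1$. A fraction $1/J>\alpha$ of the permutations leaves $Z$ unchanged, so $\CH=\R$. The probability $1-\bar\alpha$ in (ii) cannot be raised in model (sym) either. For $S=I_k$, we have $\rho_k(S)=0$, but the sign-change interval with $W=I$ and level $2^{1-k}$ is bounded. Reporting it with probability $\bar\alpha$, and $\R$ otherwise, is valid.
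\end{remark}

\begin{remark}[Existing intervals]\normalfont
The sets that invert the absolute values of the statistics of AKM, BHJ, BH and AFO contain the unweighted shift-share estimator. Whenever they cover $\beta$, their diameter is at least its error. Appendix \ref{AppEx} gives a design with bounded errors in which this error grows like $J^{1/6}$ while $\CH$ shrinks like $J^{-1/6}$.
\end{remark}

Proposition \ref{P2} takes the worst case over the direction of $\epsilon$, in keeping with unrestricted spatial correlation. The difference between the models does not come from that worst case. It persists if length is evaluated at a given normal error distribution, with validity still required for every $\epsilon$.

\begin{proposition}\label{P3}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and evaluate length when $\epsilon\sim N(0,\Sigma)$ independently of $g$, with $\Sigma$ positive definite. Assume $\tau=\tau_k(\Sigma^{-1/2}S)>0$. For $\gamma\in(0,1)$, there are positive $c$ and $C$, depending only on $(\alpha,\gamma)$, such that:
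\begin{enumerate}
\item[(i)] the interval $\CH$ computed with $W=\Sigma^{-1}$ is valid, and lies within $C/\tau$ of $\beta$ with probability at least $1-\gamma$;
\item[(ii)] every valid set satisfies $\sup_\beta\Prb[|\CS|>c/\tau]\geq1-\bar\alpha-\gamma$.
\end{enumerate}
\end{proposition}

We next allow $X\neq Z$. The set $\CH$ is valid for any first stage, because $e_\beta=\epsilon$, although it need no longer be an interval. To study its size, let $X=\pi Z+\nu$, where $\nu\in\R^N$ is fixed and may be related to $\epsilon$ in any way. A competing set is now called valid if it covers $\beta$ for all $(\pi,\nu)$ as well.

\begin{proposition}\label{P4}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $\rho_k(S)>0$. For $\gamma\in(0,1)$, there are positive $c$ and $C$, depending only on $(\alpha,\gamma)$, such that for all $\beta$ and $\epsilon$:
\begin{enumerate}
\item[(i)] if $|\pi|\rho_k(S)>C\|\nu\|$, then $\CH$ lies within $C\|\epsilon\|/(|\pi|\rho_k(S))$ of $\beta$ with probability at least $1-\gamma$;
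\item[(ii)] for every valid set $\CS$, there is a first stage with $\|\nu\|\leq1$ and $|\pi|\rho_k(S)\geq c$ at which $\CS$ is unbounded with probability at least $1-\bar\alpha-\gamma$.
\end{enumerate}
\end{proposition}

Thus $|\pi|\rho_k(S)/\|\nu\|$ measures the worst-case strength of the instrument. The same instrument can be strong for a researcher who assumes iid shocks and weak for one who assumes symmetry. Propositions \ref{P3} and \ref{P4} are proved in Appendix \ref{App3}.

\subsubsection{Asymptotic results}

We now take a sequence of designs with $J\to\infty$, and leave the index $J$ implicit. We focus on the sign-change interval. Our statistic does not contain the shock-level standard error that AFO use to obtain robustness. Sign changes preserve each $g_j^2$, however, and this is enough for the same kind of guarantee. Let $a=S'W\epsilon$ and $H=S'WS$, and let $\lambda_1(H)$ be the largest eigenvalue of $H$.

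\begin{proposition}\label{P5}
Let the shocks be independent, with mean zero, variances bounded away from zero and uniformly bounded fourth moments. Suppose $a\neq0$ and
\[
\text{(a) }\ \frac{\max_j|a_j|}{\|a\|}\to0,\qquad
\text{(b) }\ \frac{\max_jH_{jj}}{\tr H}\to0,\qquad
\text{(c) }\ \limsup\frac{\lambda_1(H)}{\tr H}<1.
\]
Then the sign-change set satisfies $\Prb[\beta\in\CH]\to1-\alpha$, for any first stage.
\end{proposition}

The shocks may be skewed and heteroskedastic. The limit distribution need not be normal, and $N$ need not grow. For example, the conditions hold for any $\epsilon\neq0$ if there are two regions, each exposed equally to its own half of the sectors.

When no singular direction is important, the constants in Proposition \ref{P2} can be identified, and the cost of symmetry disappears. Let $\|S\|_*=\sum_ld_l$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{proposition}\label{P6}
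Suppose Assumption \ref{A1} holds and $d_1/\|S\|_*\to0$.
\begin{enumerate}
\item[(i)] Under condition (a), the sign-change interval satisfies
\[
|\CH|=(2z_\alpha+o_p(1))\frac{\|U'\epsilon\|}{\|S\|_*}\leq(2z_\alpha+o_p(1))\frac{\|\epsilon\|}{\|S\|_*}.
\]
\item[(ii)] For any sets $\CS$ valid in model (kn) and any $\ell<2z_\alpha$, there is a sequence of $(\beta,\epsilon)$, with $\|\epsilon\|\leq1$ and satisfying (a), along which $\liminf\Prb[|\CS|>\ell/\|S\|_*]>0$.
\end{enumerate}
\end{proposition}

Both proofs are in Appendix \ref{App4}.

\section{Conclusions}

The three assumptions that justify RI in shift-share designs can lead to very different precision when shocks are few or concentrated. With at least $1/\alpha$ sectors, permuting the shocks is as good as knowing their distribution, up to a constant. Symmetry allows each shock its own distribution, and the price is the contribution of $\lceil\log_2(1/\alpha)\rceil$ sectors. A researcher can gauge that price before seeing any outcomes by comparing $\rho_k(S)$ with $\rho_0(S)$.

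We have not optimized the finite-sample constants, which play no role in computing the interval. We also leave open the iid model with fewer than $1/\alpha$ sectors. Finally, all our results assume a constant treatment effect, whereas the asymptotic results of AFO allow some heterogeneity.

\appendix
\section{Appendix}

\subsection{Proofs of the main results}

\subsubsection{Notation and four lemmas}

For vectors $x$ and $y$, let $x\wedge y$ have entries $x_iy_{i'}-x_{i'}y_i$, $i<i'$. Then $\|x\wedge y\|=\|x\|\|y\|\sin\theta$, where $\theta\in[0,\pi/2]$ is the angle between the lines they span. Let $M\neq0$ have columns $m_j$, let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $M'M$, and let $\Lambda=\sum_l\lambda_l$. For sets of sectors $E$ and $E'$, put
\[
\omega(E)=\sum_{j\in E}\omega_j(M),\qquad w(E,E')=\sum_{j\in E,\,l\in E'}\|m_j\wedge m_l\|^2.
\]
Expanding $\|m_j\wedge m_l\|^2=\|m_j\|^2\|m_l\|^2-(m_j'm_l)^2$ gives
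\begin{equation}\label{wedge}
\Lambda\,\omega_j(M)=\sum_l\|m_j\wedge m_l\|^2,\qquad \Lambda\,\tau_0(M)^2=\sum_{l\neq l'}\lambda_l\lambda_{l'}.
\end{equation}

Assumptions \ref{A1} and \ref{A2} are in force in this subsection. Write $z=Mg$ and $z^*=Mg^*$. If $g^*$ reverses the signs of a fixed set $E$, then $z\wedge z^*=2\sum_{j\in E,\,l\notin E}g_jg_l\,m_j\wedge m_l$. Therefore
\begin{equation}\label{second}
\E\|z\wedge z^*\|^2=
\begin{cases}
\Lambda\tau_0(M)^2&\text{if $g^*$ is an independent copy of $g$,}\\
4w(E,E^c)&\text{if $g^*$ reverses the signs in $E$.}
\end{cases}
\end{equation}

We use the following case of Theorem 8 of \cite{CW}. There is a universal $C_0$ such that, for any log-concave random vector in any dimension, and any nonnegative polynomial $f$ of that vector with degree at most four and $\E f>0$,
\begin{equation}\label{cw}
\Prb[f\leq t\,\E f]\leq C_0t^{1/4},\qquad t>0.
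\end{equation}
By \eqref{cw} and Markov's inequality, $f/\E f$ and its reciprocal are bounded in probability, uniformly over all such vectors and polynomials. This applies to $\|z\|^2/\Lambda$ and $\|z^*\|^2/\Lambda$.

\begin{lemma}\label{L1}
We have $\tau_k(M)^2\geq\sum_{l>k+1}\lambda_l$ and $\tau_0(M)^2\leq2\sum_{l\geq2}\lambda_l$. Moreover, $\tau_k(M)>0$ if and only if $M$ has rank at least two and more than $k$ nonzero columns.
\end{lemma}

\begin{proof}
Let $M_{-K}$ be $M$ with the columns in $K$ set to zero, and let $P_l$ project on the span of $m_l$. By \eqref{wedge}, $\omega(K^c)=\sum_l(\|m_l\|^2/\Lambda)\|(I-P_l)M_{-K}\|_F^2$. The matrix $(I-P_l)M_{-K}$ differs from $M$ by a matrix of rank at most $k+1$, so the Eckart--Young theorem gives the first bound. Next, $\tau_0^2\leq(\Lambda^2-\lambda_1^2)/\Lambda\leq2(\Lambda-\lambda_1)$. Finally, by \eqref{wedge}, all $\omega_j$ vanish if the rank is one. If it is larger, $\omega_j>0$ exactly when $m_j\neq0$.
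\end{proof}

The next lemma explains the choice of $W$. Let $G_0=\diag(\min\{d_l,1\}^{-1/2})U'$, so that $W=G_0'G_0$ when $\rho_k(S)=1$.

\begin{lemma}\label{L2}
If $\rho_k(S)\leq1$, then $\sum_l\min\{d_l,1\}\leq k+2$ and $\tau_k(G_0S)^2\leq2k+5$. If $\rho_k(S)=1$, then also $\tau_k(G_0S)\geq1/2$.
\end{lemma}

\begin{proof}
The first bound follows from $\sum_{l>k+1}d_l\leq1$. Let $M=G_0S$. The matrices $S'S$ and $M'M$ share the eigenvectors $V$, with eigenvalues $d_l^2$ and $\max\{d_l^2,d_l\}$. For any matrix with these eigenvectors and eigenvalues $\lambda$,
\[
\omega_j=\sum_lV_{jl}^2\,\frac{\lambda_l(\Lambda-\lambda_l)}{\Lambda},\qquad
\sum_j\omega_j=\Lambda-\frac{\sum_l\lambda_l^2}{\Lambda}.
\]
Since $xy/(x+y)$ is nondecreasing in $x$ and $y$, each $\omega_j$ is nondecreasing in every eigenvalue. So $\omega_j(M)\geq\omega_j(S)$. The partial derivative of $\sum_j\omega_j$ in $\lambda_l$ is $1-2\lambda_l/\Lambda+\sum_i\lambda_i^2/\Lambda^2\leq2$. Hence
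\[
\sum_j\{\omega_j(M)-\omega_j(S)\}\leq2\sum_{l:\,d_l<1}d_l\leq2(k+2).
\]
With $\tau_k(S)\leq1$, this proves the second bound. Monotonicity and Lemma \ref{L1} also give $\tau_k(M)^2\geq\max\{\tau_k(S)^2,\sum_{l>k+1}d_l\}$, which is at least $1/4$ when $\rho_k(S)=1$.
\end{proof}

The third lemma says that enough of the simulated draws turn the instrument. Let $h$ denote the random permutation or sign vector that produces $g^*$. In model (kn), take $h$ to be constant.

\begin{lemma}\label{L3}
There are $c_0,\zeta>0$, depending only on $\alpha$, with the following property. For every $M$ with $\tau_k(M)>0$, there is an event $\mathcal B$, determined by $h$, such that:
\begin{enumerate}
\item[(a)] $\E[\|z\wedge z^*\|^2\mid h]\geq c_0\Lambda\tau_k(M)^2$ outside $\mathcal B$;
\item[(b)] every event $\mathcal A$ with $\Prb^*[\mathcal A\setminus\mathcal B]<\zeta$ has $\Prb^*[\mathcal A]\leq\alpha$.
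\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Model (kn).} Take $\mathcal B=\emptyset$ and $\zeta=\alpha$, and use \eqref{second}.

\emph{Model (sym).} The sine of the angle between two lines is proportional to the Frobenius distance between their projections, so it obeys the triangle inequality. Thus
\[
\|m_j\wedge m_{j'}\|^2\|m_l\|^2\leq2\|m_j\wedge m_l\|^2\|m_{j'}\|^2+2\|m_{j'}\wedge m_l\|^2\|m_j\|^2.
\]
Suppose $\sum_{j\in E}\|m_j\|^2\leq\Lambda/2$. Summing over $j,j'\in E$ and $l\notin E$ gives $w(E,E)\leq4w(E,E^c)$, and so $\Lambda\omega(E)=w(E,E)+w(E,E^c)\leq5w(E,E^c)$. For any $E$, this argument applies to $E$ or to $E^c$. Therefore
\begin{equation}\label{cut}
w(E,E^c)\geq\tfrac15\Lambda\min\{\omega(E),\omega(E^c)\}.
\end{equation}
Now let $E$ be the uniformly random set of reversed signs. Order the sectors by decreasing $\omega_j$, and put $\tau=\tau_k(M)$ and $c_1=2^{-k-3}$. We claim that
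\[
\Prb[\omega(E)<c_1\tau^2]\leq2^{-k-1}.
\]
If $\omega_{k+1}\geq c_1\tau^2$, the event requires $E$ to miss the first $k+1$ sectors. Otherwise, $\sum_{j>k}\omega_j1\{j\in E\}$ has mean $\tau^2/2$ and variance at most $c_1\tau^4/4$. The event then requires a deviation of at least $\tau^2/4$, and Chebyshev's inequality gives the bound $4c_1=2^{-k-1}$.

Let $\mathcal B=\{\min\{\omega(E),\omega(E^c)\}<c_1\tau^2\}$. Its probability is at most $2^{-k}<\alpha$, so (b) holds with $\zeta=\alpha-2^{-k}$. Part (a) follows from \eqref{second} and \eqref{cut}.

\emph{Model (iid).} Fix a permutation matrix $\Pi$. Each entry of $Mg\wedge M\Pi g$ is a form $g'Ag$ with $A$ symmetric, and
\[
\E(g'Ag)^2=(\tr A)^2+2\sum_{j\neq l}A_{jl}^2+(\E g_1^4-1)\sum_jA_{jj}^2.
\]
A symmetric unimodal variable is a scale mixture of centered uniforms, so $\E g_1^4\geq9/5$. The second moment is therefore at least $2/5$ of its value for normal shocks, and it suffices to treat that case.

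Let $v_1,\dots,v_J$ be orthonormal eigenvectors of $M'M$. Put $\xi_l=v_l'g$, $O_{li}=v_l'\Pi v_i$ and $\xi^*=O\xi$. Then $\|z\wedge z^*\|^2=\sum_{l<m}\lambda_l\lambda_m(\xi_l\xi_m^*-\xi_m\xi_l^*)^2$. The rows of $O$ have unit norm, so
\begin{align*}
\E(\xi_l\xi_m^*-\xi_m\xi_l^*)^2
&=\sum_{i\neq l,m}(O_{li}^2+O_{mi}^2)+(O_{ll}-O_{mm})^2+3O_{lm}^2+3O_{ml}^2-2O_{lm}O_{ml}\\
&\geq(1-O_{ll}^2)+(1-O_{mm}^2)+(O_{ll}-O_{mm})^2=2(1-O_{ll}O_{mm}).
\end{align*}
Hence
\begin{equation}\label{perm}
\E[\|z\wedge z^*\|^2\mid\Pi]\geq\sum_{l\neq m}\lambda_l\lambda_m(1-O_{ll}O_{mm}).
\end{equation}
All terms are nonnegative, and the weights $\lambda_l\lambda_m$ sum to $\Lambda\tau_0^2$.

Suppose first that $J\geq1+32/\alpha$. With $B=v_lv_l'+v_mv_m'$, we have $O_{ll}+O_{mm}=\tr(B\Pi)$. For uniform $\Pi$, this has mean $J^{-1}\sum_{i,j}B_{ij}\in[0,1]$. Its variance is $(J-1)^{-1}$ times the squared Frobenius norm of the doubly centered $B$ \citep{Hoeffding}, and so is at most $2/(J-1)$. Thus $|O_{ll}+O_{mm}|>3/2$ with probability at most $8/(J-1)\leq\alpha/4$. Let $\mathcal B$ be the event that such pairs carry more than half of the weight. Markov's inequality gives $\Prb[\mathcal B]\leq\alpha/2$, so (b) holds with $\zeta=\alpha/2$. All other pairs have $O_{ll}O_{mm}\leq9/16$, so outside $\mathcal B$ the right side of \eqref{perm} is at least $7\Lambda\tau_0^2/32$.

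Finitely many values of $J$ remain, and each has $J\geq1/\alpha>4$. For each, we claim there is $\eta>0$ such that $\Prb[O_{11}O_{22}>1-\eta]\leq1/J$ for every orthonormal pair $v_1,v_2$. If not, compactness gives an orthonormal pair for which more than $(J-1)!$ permutations have $O_{11}O_{22}=1$. These are the permutations with $\Pi(v_1,v_2)=\pm(v_1,v_2)$, and they form a subgroup of index less than $J$. For $J\geq5$, such a subgroup of the symmetric group contains the alternating group. Three-cycles have odd order, so each of them fixes $v_1$ and $v_2$. Both vectors are then constant, which contradicts orthogonality.

Take $\mathcal B=\{O_{11}O_{22}>1-\eta\}$. Since $\lambda_1\lambda_2\geq\Lambda\tau_0^2/J^2$, part (a) follows from \eqref{perm}. Part (b) holds with $\zeta=1/J!$, because then $\mathcal A\subset\mathcal B$ and $1/J\leq\alpha$. We conclude by taking the smallest constants over these finitely many $J$.
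\end{proof}

The last lemma gives the lower bounds. Call a function $\phi(g,e)\in[0,1]$ a \emph{valid test} if $\E\phi(g,e)\leq\alpha$ for every fixed $e\in\R^N$ and every shock distribution in the model.

\begin{lemma}\label{L4}
Let $\epsilon^0$ be a random vector independent of $g$. Let $G$ be a matrix that is one-to-one on a linear space containing the columns of $S$ and the values of $\epsilon^0$. Suppose that $G\epsilon^0$ is standard normal and $\tau_k(GS)\leq t$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] There is a variable $\Delta$, independent of $(g,\epsilon^0)$, such that $\E\phi(g,\Delta Sg+\epsilon^0)\leq\bar\alpha+\delta$ for every valid test. Its law depends only on $(\delta,t)$ and has a bounded density, and $|\Delta|$ is bounded away from zero and infinity.
\item[(b)] There is $c=c(\delta,t)>0$ such that, when $Y=\beta Z+\epsilon^0$, every valid set satisfies $\sup_\beta\Prb[|\CS|>c]\geq1-\bar\alpha-2\delta$.
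\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M=GS$. We construct a second shock vector $\tilde g$ with the same law as $g$. In models (kn) and (iid), it is an independent copy. In model (sym), choose a set $K$ of $\min\{k,J\}$ sectors that attains $\tau_k(M)$, and multiply the shocks outside $K$ by independent random signs. Put $\tilde z=M\tilde g$. For $E\subset K^c$, we have $w(E,E^c)\leq\Lambda\omega(K^c)$. So \eqref{second} gives, in all models,
\begin{equation}\label{close}
\E\|z\wedge\tilde z\|^2\leq4\Lambda t^2.
\end{equation}

Let $\Delta$ be independent of everything else and symmetric around zero, with $\log|\Delta|$ uniform on $[\log\Delta_0-L_0,\log\Delta_0]$. For fixed $x$, let $Q_x$ be the law of $\Delta Sx+\epsilon^0$. Because $G$ is one-to-one, the total variation distance $\mathrm{TV}(Q_g,Q_{\tilde g})$ equals that between the laws of $\Delta z+\xi$ and $\Delta\tilde z+\xi$, where $z$ and $\tilde z$ are held fixed and $\xi$ is standard normal.

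Let $\sigma=\pm\|\tilde z\|/\|z\|$, with the sign chosen so that $\sigma z'\tilde z\geq0$. The laws of $\Delta$ and $\sigma\Delta$ are at distance at most $|\log|\sigma||/L_0$. If $\theta$ is the angle between the lines of $z$ and $\tilde z$, then
\[
\|\tilde z-\sigma z\|=2\|\tilde z\|\sin(\theta/2)\leq\sqrt2\,\|z\wedge\tilde z\|/\|z\|.
\]
Two normal laws with identity covariance are at distance at most $(2\pi)^{-1/2}$ times the distance between their means. Passing through the law of $\sigma\Delta z+\xi$, we obtain
\[
\mathrm{TV}(Q_g,Q_{\tilde g})\leq\frac{|\log(\|\tilde z\|/\|z\|)|}{L_0}+\Delta_0\frac{\|z\wedge\tilde z\|}{\|z\|}.
\]
By \eqref{cw} and \eqref{close}, the logarithm and the last ratio are bounded in probability, with bounds that depend only on $t$. Since $\mathrm{TV}\leq1$, we can choose $L_0$ large and $\Delta_0$ small, depending only on $(\delta,t)$, so that $\E\,\mathrm{TV}(Q_g,Q_{\tilde g})\leq\delta$. With $e=\Delta Sg+\epsilon^0$, this gives
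\[
\E\phi(g,e)=\E\phi(\tilde g,\Delta S\tilde g+\epsilon^0)\leq\E\phi(\tilde g,e)+\delta.
\]

It remains to show $\E\phi(\tilde g,e)\leq\bar\alpha$. In (kn) and (iid), this holds because $\tilde g$ is independent of $e$. In (sym), the law of $\kappa\odot g$ given $(g,e)$ belongs to the model. Keeping only the sign vectors that are constant on $K$,
\[
\alpha\geq\E\phi(\kappa\odot g,e)\geq2^{-k}\{\E\phi(\tilde g,e)+\E\phi(-\tilde g,e)\}=2^{1-k}\,\E\phi(\tilde g,e).
\]
For the equality, note that replacing $(g,\Delta)$ by $(-g,-\Delta)$ preserves the joint law, leaves $e$ unchanged and turns $\tilde g$ into $-\tilde g$.

(b) For each $b$, the probability that $\CS$ excludes $b$ at the data $(g,bSg+e)$ is a valid test. Draw $b$ uniformly on $[-B,B]$, independently of everything else, and set $\beta=b+\Delta$. By (a), $\Prb[\beta-\Delta\in\CS]\geq1-\bar\alpha-\delta$.

The joint law of $(\beta,\Delta,g,\epsilon^0)$ is within total variation $\Delta_0/(2B)$ of the law under which $\beta$ is uniform on $[-B,B]$ and independent of the rest. Under that law, $\Delta$ is independent of $(\beta,\CS)$. If $\bar f$ bounds the density of $\Delta$, it follows that
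\[
1-\bar\alpha-\delta\leq\sup_\beta\Prb[|\CS|>c]+c\bar f+\Delta_0/(2B).
\]
Take $c=\delta/\bar f$ and let $B\to\infty$.
\end{proof}

\subsubsection{Proof of Proposition \ref{P1}}\label{App1}

\begin{proof}
Since $e_\beta=\epsilon$ is fixed, $p(\beta)$ is an ordinary randomization p-value. Hence $\Prb[p(\beta)\leq\alpha]\leq\alpha$ (see Proposition 1 and Remark 2 of AFO).

Write $W=G'G$, $M=GS$, $u=z/\|z\|$ and $u^*=z^*/\|z^*\|$, with $u^*=0$ if $z^*=0$. Then $T(g,e)=|(Ge)'u|$, so $T(g^*,e)\geq T(g,e)$ if and only if
\begin{equation}\label{prod}
[(Ge)'(u+u^*)]\,[(Ge)'(u-u^*)]\leq0.
\end{equation}
This always holds if $u^*=\pm u$. Otherwise, take $e=e_b$. The two factors are affine in $b$, with slopes $-\|z\|(1\pm u'u^*)<0$ and roots $b_\pm$. So \eqref{prod} holds exactly on $I^*$. Every $I^*$ contains $Z'WY/Z'WZ$, because $T(g,e_b)$ vanishes there. Thus $p$ equals one at that point and is monotone on each side of it.
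\end{proof}

\subsubsection{Proof of Proposition \ref{P2}}\label{App2}

\begin{proof}
(i) Rescale $S$ and $\beta$ so that $\rho_k(S)=1$. Take $G=G_0$ and keep the notation of the previous proof. Let
\[
\psi=\frac{\|z\wedge z^*\|}{\|z^*\|},\qquad
q(v)=\max_\pm\frac{2|(Gv)'(u\pm u^*)|}{\|z\|\,\|u\pm u^*\|^2}\quad(v\in\R^N),
\]
where $q$ is defined when $\psi>0$. We have $z'(u\pm u^*)=\|z\|\|u\pm u^*\|^2/2$. So if $e=xZ+v$ and $|x|>q(v)$, both factors in \eqref{prod} have the sign of $x$. Therefore
\begin{equation}\label{imp}
T(g^*,xZ+v)\geq T(g,xZ+v)\quad\Longrightarrow\quad|x|\leq q(v).
\end{equation}

Split $Gv=y_1+y_2$, where $y_1$ holds the coordinates with $d_l>1$ and $y_2$ holds the rest. Then $\|y_1\|\leq\|v\|$. Also $M'y_2=a_v$, where $a_v=\sum_{l:\,d_l\leq1}(U_l'v)V_l$ satisfies $\|a_v\|\leq\|v\|$. The distance from $u$ to the line spanned by $u^*$ is $\psi/\|z\|$, so $\|z\|\|u\pm u^*\|\geq\psi$. It follows that
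\begin{equation}\label{qbound}
q(v)\leq\frac{2\|v\|}{\psi}+\frac{2}{\psi^2}\left(|a_v'g|+\frac{\|z\|}{\|z^*\|}|a_v'g^*|\right).
\end{equation}

For $R>1$, let $\mathcal A$ be the event that at least one of the following fails:
\begin{equation}\label{good}
\psi\geq1/R,\qquad\|z\|\leq R\|z^*\|,\qquad\max\{|a_\epsilon'g|,|a_\epsilon'g^*|\}\leq R\|\epsilon\|.
\end{equation}
Take $\mathcal B$ from Lemma \ref{L3}, and condition on a value of $h$ outside $\mathcal B$. Then $\|z\wedge z^*\|^2$ is a polynomial of degree four in a log-concave vector. By Lemmas \ref{L2} and \ref{L3}, its mean is at least $c_0\Lambda/4$. The variables $\|z\|^2$ and $\|z^*\|^2$ have mean $\Lambda$, and $(a_\epsilon'g)^2$ and $(a_\epsilon'g^*)^2$ have mean at most $\|\epsilon\|^2$. By \eqref{cw} and Markov's inequality, some $R=R(\alpha,\gamma)$ gives $\Prb[\mathcal A\setminus\mathcal B]\leq\gamma\zeta$.

By Markov's inequality again, $\Prb^*[\mathcal A\setminus\mathcal B]<\zeta$ with probability at least $1-\gamma$, and in that case $\Prb^*[\mathcal A]\leq\alpha$. Outside $\mathcal A$, \eqref{qbound} gives $q(\epsilon)\leq6R^4\|\epsilon\|$. By \eqref{imp}, every $b$ with $|b-\beta|>6R^4\|\epsilon\|$ then has $p(b)\leq\Prb^*[\mathcal A]\leq\alpha$.

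(ii) Let $c$ be the constant found below. After rescaling $Y$, $S$ and $\beta$, we may assume that $r=1$ and $\ell=c$, so that $\rho_k(S)\leq1$. Put $\delta=\gamma/3$ and $s^2=\delta/(k+2)$, and let
\begin{equation}\label{prior}
\epsilon^0=s\,U\diag(\min\{d_l,1\}^{1/2})\,\xi,\qquad\xi\sim N(0,I).
\end{equation}
By Lemma \ref{L2}, $\E\|\epsilon^0\|^2\leq\delta$, so $\Prb[\|\epsilon^0\|>1]\leq\delta$. By the same lemma, Lemma \ref{L4} applies with $G=G_0/s$ and $t=\sqrt{2k+5}/s$. Part (b) gives $c=c(\alpha,\gamma)$ such that
\[
1-\bar\alpha-2\delta\leq\sup_{\beta,\ \|\epsilon\|\leq1}\Prb[|\CS|>c]+\delta,
\]
which is the claim.
\end{proof}

Corollary \ref{C1} follows from (i), from (ii) with $\gamma$ replaced by $(1-\bar\alpha-\gamma)/2$, and from Lemma \ref{L1}.

\subsubsection{Proofs of Propositions \ref{P3} and \ref{P4}}\label{App3}

\begin{proof}
\emph{Proposition \ref{P3}.} Rescale $S$ so that $\tau=1$, and take $G=\Sigma^{-1/2}$. Part (ii) is Lemma \ref{L4}(b). For (i), the proofs of Proposition \ref{P1} and of \eqref{imp} apply to this $G$. Given $(g,g^*)$ with $\psi>0$, each of the two variables $(G\epsilon)'(u\pm u^*)/\|u\pm u^*\|$ is standard normal. Let $\mathcal A$ be the event that $\psi<1/R$ or that one of these variables exceeds $R$ in absolute value. Outside $\mathcal A$, we have $q(\epsilon)\leq2R^2$. Lemma \ref{L3} and \eqref{cw} give $\Prb[\mathcal A\setminus\mathcal B]\leq\gamma\zeta$ for some $R=R(\alpha,\gamma)$. The last paragraph of the proof of Proposition \ref{P2}(i) then gives the result with $C=2R^2$.

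\emph{Proposition \ref{P4}.} Rescale $S$ and $\pi$ so that $\rho_k(S)=1$. For (i), add to \eqref{good} the corresponding requirement for $\nu$, and enlarge $R$ accordingly. Outside $\mathcal A$, we have $q(\epsilon)\leq6R^4\|\epsilon\|$ and $q(\nu)\leq6R^4\|\nu\|$. With $x=\beta-b$, the residual is $e_b=x\pi Z+(\epsilon+x\nu)$. Since $q$ is a seminorm, \eqref{imp} shows that a draw outside $\mathcal A$ contributes to $p(b)$ only if
\[
|x||\pi|\leq6R^4(\|\epsilon\|+|x|\|\nu\|).
\]
When $|\pi|>12R^4\|\nu\|$, this forces $|x|\leq12R^4\|\epsilon\|/|\pi|$. So (i) holds with $C=12R^4$.

For (ii), let $\phi(g,e)$ be the probability that $\CS$ contains only finitely many integers when the data are $g$, $X=e$ and $Y=\beta e+\epsilon$. Fix $e$. For any $b$, these data arise from $\pi=0$, $\nu=e$, coefficient $b$ and error $\epsilon+(\beta-b)e$. Each integer is therefore excluded with probability at most $\alpha$, and Fatou's lemma shows that $\phi$ is a valid test. Apply Lemma \ref{L4}(a) with $\epsilon^0$ from \eqref{prior}. When $(\pi,\nu)=(\Delta,\epsilon^0)$, the set $\CS$ is unbounded with probability at least $1-\bar\alpha-\delta$. Since $\Prb[\|\epsilon^0\|>1]\leq\delta$, some realization with $\|\nu\|\leq1$ gives probability at least $1-\bar\alpha-2\delta$. Finally, $|\Delta|$ has a positive lower bound that depends only on $(\alpha,\gamma)$.
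\end{proof}

\subsubsection{Proofs of Propositions \ref{P5} and \ref{P6}}\label{App4}

\begin{proof}
\emph{Proposition \ref{P5}.} We have $T(x,\epsilon)=|a'x|/\sqrt{x'Hx}$. Absorb the standard deviations of the shocks into $a$ and $H$. This changes each $a_j$, each $H_{jj}$ and each eigenvalue of $H$ by a factor bounded away from zero and infinity, so (a)--(c) still hold. We may thus assume unit variances, $\|a\|=1$ and $\tr H=1$. Let $(\mu_l,v_l)$ be the ordered eigenpairs of $H$. It suffices to argue along subsequences on which $\mu_l\to\bar\mu_l$ and $a'v_l$ converges for every $l$.

Let $x^0=g$, and let $x^1$ and $x^2$ be two independent sign changes of $g$. The triples $(x_j^0,x_j^1,x_j^2)$ are independent across $j$, with mean zero, identity covariance and bounded fourth moments. If $\bar\mu_l>0$, then $\max_jv_{lj}^2\leq\max_jH_{jj}/\mu_l\to0$. Take any $m\geq0$ such that $\bar\mu_1,\dots,\bar\mu_m$ are positive. By Lyapunov's theorem, the vectors $(a'x^i,v_1'x^i,\dots,v_m'x^i)$, $i=0,1,2$, converge jointly to independent copies of a normal vector $(\xi_0,\xi_1,\dots,\xi_m)$. Its entries are standard normal, and $\xi_1,\dots,\xi_m$ are independent.

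The remainder $\sum_{l>m}\mu_l(v_l'x^i)^2$ has mean $1-\sum_{l\leq m}\mu_l$. Its variance is at most a constant times $\sum_{l>m}\mu_l^2\leq\mu_{m+1}$. Let $m$ increase to the number of positive $\bar\mu_l$. Then the three statistics $T(x^i,\epsilon)$ converge jointly to independent copies of
\[
T_\infty=\frac{|\xi_0|}{\sqrt{\bar\mu_0+\sum_{l\geq1}\bar\mu_l\xi_l^2}},\qquad\bar\mu_0=1-\sum_{l\geq1}\bar\mu_l\geq0.
\]
The denominator is positive almost surely.

The law of $T_\infty$ has no atoms. Indeed, $T_\infty=t$ means that the quadratic form $\xi_0^2-t^2\sum_{l\geq1}\bar\mu_l\xi_l^2$ equals $t^2\bar\mu_0$. If this form is not identically zero, diagonalizing it shows that it has a density. If it is identically zero, then $t>0$ and, comparing ranks, $\bar\mu_2=0$. In that case $\bar\mu_0=1-\bar\mu_1>0$ by (c), so the equality fails.

Convergence of the two simulated statistics to independent copies of $T_\infty$ implies that the randomization distribution function converges in probability to that of $T_\infty$ \citep[Theorem 15.2.3]{LR}. The limit is continuous, so the convergence is uniform. Hence $p(\beta)$ converges in distribution to a uniform variable on $[0,1]$.

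\emph{Proposition \ref{P6}.} Eventually $\rho_k(S)\geq\|S\|_*-(k+1)d_1>d_1$. Then $H=V\diag(d_l)V'$ and $a=VU'\epsilon$, so $\tr H=\|S\|_*$ and $\|H\|_F^2\leq d_1\|S\|_*=o(\|S\|_*^2)$. The variances of $g'Hg$ and $g^{*\prime}Hg^*$, and the second moment of $g'Hg^*$, are at most a constant times $\|H\|_F^2$. After division by $\|S\|_*$, these three variables therefore converge in probability to $1$, $1$ and $0$.

(i) With $R^2=g'Hg/g^{*\prime}Hg^*$, formula \eqref{ends} gives
\[
b_\pm-\beta=\frac{a'g\pm R\,a'g^*}{g'Hg\pm R\,g'Hg^*}=\frac{a'g\pm a'g^*+o_p(\|a\|)}{\|S\|_*}.
\]
By the central limit argument above, the conditional law of $a'g^*/\|a\|$ converges in probability to $N(0,1)$. By Proposition \ref{P1}, the right endpoint of $\CH$ is a conditional $1-\alpha$ quantile of $\max b_\pm$, and the left endpoint is a conditional $\alpha$ quantile of $\min b_\pm$. The endpoints are thus $\beta+\{a'g\pm(z_\alpha+o_p(1))\|a\|\}/\|S\|_*$, and $\|a\|=\|U'\epsilon\|$.

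(ii) Choose $s\in(0,1)$ with $\ell<2sz_\alpha$. Independently of $g$ and of each other, draw
\[
\epsilon=s\|S\|_*^{-1/2}U\diag(d_l^{1/2})\xi,\quad\xi\sim N(0,I),\qquad\beta\sim N(0,J/\|S\|_*^2).
\]
Then $\|a\|=\|\epsilon\|\to s$ in probability, and $\E\sum_ja_j^4\leq3d_1/\|S\|_*$. So, with probability tending to one, $\epsilon$ lies in
\[
\mathcal E=\{\epsilon:\ 0<\|a\|\leq\|\epsilon\|\leq1,\ \max_j|a_j|\leq(d_1/\|S\|_*)^{1/8}\|a\|\}.
\]
The posterior of $\beta$ given $(g,Y)$ is normal, with precision
\[
\|S\|_*\,g'Hg/s^2+\|S\|_*^2/J=(1+o_p(1))\|S\|_*^2/s^2.
\]
A set of measure at most $\ell/\|S\|_*$ thus has posterior probability at most $2\Phi(\ell/2s)-1+o_p(1)$. Averaging the coverage requirement over $(\beta,\epsilon)$ gives
\[
1-\alpha\leq\sup_{\beta,\ \epsilon\in\mathcal E}\Prb\big[|\CS|>\ell/\|S\|_*\big]+2\Phi(\ell/2s)-1+o(1).
\]
The claim follows because $2\Phi(\ell/2s)-1<1-\alpha$.
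\end{proof}

\subsection{Examples of exposure matrices}\label{AppEx}

\paragraph{Single exposure} Suppose $n_j$ units have exposure one to sector $j$ and zero to the others. Then $d_j=\sqrt{n_j}$ and $\omega_j=n_j(1-n_j/N)$. The $\omega_j$ are ordered like the $n_j$, and $n_j/2\leq\omega_j\leq n_j$ for $j\geq2$. Hence $\rho_0(S)\asymp\sum_{j\geq2}\sqrt{n_j}$, and $\rho_k(S)\asymp\sum_{j>k}\sqrt{n_j}$ for $k\geq1$.

\paragraph{Two regions} Let $Z_1=g_1+\eta\,m^{-1/2}\sum_{j=3}^{m+2}g_j$ and $Z_2=\delta g_2$, where $0<\delta,\eta\leq1$, $k\geq2$ and $m\geq2k$. Here $\Lambda\in[1,3]$, $\Lambda\omega_1=\delta^2$, $\Lambda\omega_2=\delta^2(1+\eta^2)$, and $\Lambda\omega_j=\delta^2\eta^2/m$ for $j\geq3$. So $\rho_0(S)\asymp\delta$ and $\rho_k(S)\asymp\delta\eta$. The losses from near-collinearity and from concentration multiply. Deleting the first two columns would leave a matrix of rank one, yet finite length is attainable.

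\paragraph{Two types of region} Let $N=J$ be even, and let $P$ be the projection that averages within each of two equal groups. Take $S=(1-t)P+tI$ with $t=J^{-1/3}$. The shares are nonnegative and sum to one. Let $\epsilon_i$ be $1$ in the first group and $-1$ in the second. Then $S\epsilon=\epsilon$ and $g'S^2g=J^{1/3}(1+o_p(1))$. The error of the unweighted estimator, $\epsilon'g/g'S^2g$, is therefore $J^{1/6}$ times an asymptotically standard normal variable. The singular values are $1,1,t,\dots,t$, so $\rho_k(S)\asymp J^{2/3}$ and $|\CH|=O_p(J^{-1/6})$.

\paragraph{A spectrum without a gap} Let $d_l=1/l$ for $l\leq J$, and project the instrument off the first $m<J$ singular directions. At $\epsilon=U_{m+1}$, the error of the resulting estimator is $d_{m+1}V_{m+1}'g/\sum_{l>m}d_l^2(V_l'g)^2$. Since $\sum_{l>m}d_l^2\leq2d_{m+1}$, \eqref{cw} and Markov's inequality show that this error is bounded away from zero in probability, for every sequence of $m$. In contrast, $\rho_k(S)\asymp\log J$, so $|\CH|=O_p(1/\log J)$ uniformly over $\|\epsilon\|\leq1$.

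\end{document}
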